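# Sharp Converse Theorems for Time-Invariant Stochastic Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant stochastic barrier function (SBF) proves that the probability of leaving a safe set within $t$ steps is at most $\eta+\beta t$, for every $t$. Piecewise constant SBFs can approach the best certificate of this kind. This paper determines how good that best certificate is in the worst case.

Let $r$ be the smallest value, at a given horizon, of a valid affine bound on the failure probability. No SBF can certify less than $r$. For additive Gaussian noise, or a class of smooth non-Gaussian noise, and for every Borel safe set, we construct a piecewise constant SBF that certifies $O(r\log(1/r))$ in two cases. The first is incrementally stable dynamics, where the constant does not depend on the dimension $n$. The second is affine dynamics of spectral radius at most one, where it is $O(n^2)$. Under exponential contraction, the logarithm becomes a double logarithm. All three bounds are sharp.

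For arbitrary systems, $O(\sqrt r)$ can be certified. Every controllable affine Gaussian system of spectral radius above one has safe sets on which the exponent $1/2$ cannot be improved.

## 1 Introduction

Stochastic barrier functions (SBFs) are a standard way to prove that a noisy system stays in a safe set [2–4]. An SBF with parameters $(\eta,\beta)$ bounds the probability of failure within $N$ steps by $\eta+\beta N$. Such functions are sought among polynomials [5], neural networks [6] and piecewise constant (PWC) functions [1]. When the search returns a poor bound, one needs to know whether a better SBF exists.

Laurenti and Lahijanian [7] identify two sources of conservatism. One is the choice of the function. The other is the use of one constant $\beta$ over the whole safe set. Mazouz et al. [1] address the first: as the partition is refined, PWC-SBFs do at least as well as continuous SBFs. This leaves the value of the limit. Since $\beta$ is a worst case over all safe states, including states that are almost never visited, that limit could be far from the truth.

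Part of the gap is unavoidable. An SBF proves $\eta+\beta t$ for all horizons $t$ at once. It therefore cannot beat the best valid affine bound, whose value at horizon $N$ we call $r_N$. The converse question is whether every valid affine bound can be proved, or nearly proved, by an SBF. Writing $J_N$ for the optimal SBF bound, we ask how large $J_N/r_N$ can be.

As an illustration, take the planar system $x_{k+1}=ax_k+b+Gv_k$ with Gaussian noise and invertible $G$. Fix $N$, let $r_N\to0$, and take the worst case over $b$, $G$ and the initial and safe sets. For $a=1/2$, as in the running example of [1], the ratio has order $\log\log(1/r_N)$. For $a=1$ it has order $\log(1/r_N)$. For $a=2$ it is $r_N^{-1/2+o(1)}$. Table 1 gives the general result.

| Dynamics | Noise | Worst-case $J_N/r$ as $r=r_N\to0$ |
|---|---|---|
| contracting at rate $\gamma\in(0,1]$ | additive Gaussian | $\Theta\big(\log\log(1/r)/(\gamma N)\big)$ |
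| incrementally stable with gain $\Gamma$ | additive Gaussian | $\Theta\big(\Gamma^2\log(1/r)\big)$ |
| affine, spectral radius $\le1$, dimension $n\ge2$ | additive Gaussian | $\Theta\big(n^2\log(1/r)\big)$ |
| affine, controllable from the noise, spectral radius $>1$ | additive Gaussian | $r^{-1/2+o(1)}$ |
| arbitrary | arbitrary | $\Theta(r^{-1/2})$ |

*Table 1. Upper bounds hold for all Borel safe sets. Lower bounds hold along sequences of instances with bounded safe sets and one initial state.*

The contributions are the following.

- A converse theorem for the three stable classes, under additive noise that satisfies a smoothness and concentration assumption. It gives an explicit PWC-SBF and requires no convexity or regularity of the safe set (Theorem 1).
- A comparison with the true failure probability $R$. For contracting systems with nondegenerate noise of the same kind and a bounded safe set, $J_N\le(1+\varepsilon)R/(1-R)$ once the horizon is long compared with the mixing time (Theorem 2).
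- Matching lower bounds, including the dependence on $\gamma$, $\Gamma$ and $n$ (Theorem 3).
- A square-root bound for all systems, with examples showing that neither stability nor noise regularity can simply be dropped from Theorem 1 (Proposition 2 and Theorem 4).

### 1.1 Related Work

Finite-horizon SBFs go back to Kushner [2] and were developed computationally in [4, 5]. Work [7] interprets them as approximate dynamic programming and shows that they lack a guarantee of convergence to the true probability. Proposition 1 of [1] compares PWC-SBFs with continuous SBFs. Neither work bounds the loss of the optimal SBF.

Converse theorems are known for other barrier conditions. Works [8–10] treat infinite-horizon safety and reach-avoid properties. Work [11] treats finite-horizon safety of diffusions with functions of time and state. Time-varying certificates are also used in discrete time [12]. With a time argument, the exact value function is available as a certificate. That argument does not apply to the time-invariant condition studied here, for which we know of no earlier sharp converse.

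Our proofs borrow several tools. Lemma 2 is a discrete-time form of Wang's dimension-free Harnack inequality [13], proved by shifting the noise as in [14–16]. Its affine case uses a polynomial construction of Halász [17, 18], and quantifies null controllability with vanishing energy [19]. The potential in Section 4.3 is in the spirit of Burkholder's method [20]. Theorem 2 uses the principle that rare events in rapidly mixing chains have a nearly constant hazard rate [21]. The lower bounds use sequential tests [22]. The main new step is a multiscale barrier whose drift does not grow with the number of time scales.

## 2 Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,v_k),\tag{1}$$
where $x_k\in\mathbb R^n$, the $v_k\in\mathbb R^\nu$ are independent and identically distributed, and $f$ is Borel. We write $\Pr^x$ for the law of the process started at $x$, and $(Ph)(x)=\mathbb E\,h(f(x,v_0))$.

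Let $X_{\rm s}$ be a Borel safe set, $X_{\rm u}$ its complement, and $X_0\subseteq X_{\rm s}$ a nonempty initial set. Let $\tau=\min\{k\ge0:x_k\in X_{\rm u}\}$. The process continues to evolve after $\tau$. For integers $t\ge0$, put
$$F_x(t)=\Pr\nolimits^x[\tau\le t],\qquad F(t)=\sup_{x\in X_0}F_x(t).$$
The probabilistic safety of [1] at horizon $N\ge1$ is $1-F(N)$.

**Definition 1 (Affine Risk).** The affine risk at horizon $N$ is
$$r_N=\min\{\eta+\beta N:\ \eta,\beta\ge0,\ \ F(t)\le\eta+\beta t\ \text{ for all }t\ge0\}.$$

The minimum is attained, and $F(N)\le r_N\le1$. A minimizer has $\eta\le r_N$ and $\beta\le r_N/N$, so
$$F(t)\le r_N+r_Nt/N\qquad\text{for all }t.\tag{2}$$
The affine risk depends only on the true failure curve $F$. It can be much larger than $F(N)$, for instance when failure becomes likely just after step $N$.

**Problem 1 (Converse).** Given that $F(t)\le\eta+\beta t$ for all $t$, construct an SBF with parameters close to $(\eta,\beta)$, and determine how much loss is unavoidable.

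*Approach overview.* We divide the future into windows of doubling length. In a stable system, one noise sample has little influence on the probability of being unsafe in a distant window. We use this to build a potential for each window that vanishes on $X_0$ and has small drift. Their sum depends on a clock, which a pointwise minimum removes. For lower bounds, we test SBFs against stopping times that abandon trajectories which are unlikely to fail.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_4$ is the $L^4$ norm, and $y_+=\max(y,0)$. Unless stated otherwise, $C$ and $c$ are positive universal constants.

## 3 Stochastic Barrier Functions

A Borel function $B:\mathbb R^n\to[0,\infty)$ is an *$(\eta,\beta)$-SBF*, for $\eta,\beta\ge0$, if
$$B\ge1\ \text{ on }X_{\rm u},\qquad B\le\eta\ \text{ on }X_0,\qquad PB\le B+\beta\ \text{ on }X_{\rm s}.\tag{3}$$
Replacing $B$ by $\min(B,1)$ preserves (3). We call $B$ a PWC-SBF if it takes finitely many values. Its pieces are then its level sets. Let
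$$J_N=\inf\{\eta+\beta N:\text{ an }(\eta,\beta)\text{-SBF exists}\}.$$

The usual soundness argument applies to stopping times as well as to fixed horizons.

**Lemma 1.** *Let $B$ be an $(\eta,\beta)$-SBF, let $x\in X_0$, and let $\sigma$ be a bounded stopping time. Then $\Pr^x[\tau\le\sigma]\le\eta+\beta\,\mathbb E^x\sigma$. Consequently,*
$$J_N\ge r_N\qquad\text{and}\qquad J_N\ge\frac{\Pr^x[\tau\le\sigma]}{\max(1,\mathbb E^x\sigma/N)}.\tag{4}$$

*Proof.* The process $B(x_{k\wedge\tau})-\beta(k\wedge\tau)$ is a supermartingale, and $B(x_{\sigma\wedge\tau})\ge\mathbf 1[\tau\le\sigma]$. Optional stopping gives the first claim and the second inequality in (4). Constant $\sigma$ gives $J_N\ge r_N$. $\square$

We next relate $J_N$ to the program of [1]. Take a Borel partition $X_1,\dots,X_K$ of $X_{\rm s}$, with bounds
$$\underline p_{ij}\le\Pr\nolimits^x[x_1\in X_j]\le\overline p_{ij}\qquad(x\in X_i,\ j\in\{1,\dots,K,{\rm u}\}).$$
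The program minimizes $\eta+\beta N$ over $\eta,\beta\ge0$ and $b_i\in[0,1]$, with $b_{\rm u}=1$. It requires $b_i\le\eta$ whenever $X_i$ meets $X_0$. It also requires $\sum_jp_jb_j\le b_i+\beta$ for every distribution $p$ within the bounds of row $i$. Call its value $J_N^{\rm LP}$.

**Proposition 1.** *With $\omega=\max_i\sum_j(\overline p_{ij}-\underline p_{ij})$, we have $J_N\le J_N^{\rm LP}\le J_N+N\omega$.*

*Proof.* Every feasible solution defines an SBF. Conversely, let $B\le1$ be an $(\eta,\beta)$-SBF and set $b_i=\inf_{X_i}B$. Then $b_i\le\eta$ if $X_i$ meets $X_0$. For $x\in X_i$ and admissible $p$,
$$\sum_jp_jb_j\le PB(x)+\omega\le B(x)+\beta+\omega.$$
Taking the infimum over $x\in X_i$ shows that $(b,\eta,\beta+\omega)$ is feasible. $\square$

Suppose the dynamics are continuous, the noise is additive, Gaussian and nondegenerate, and $X_{\rm s}$ is bounded. For the tightest bounds $\underline p,\overline p$, dominated convergence gives $\omega\to0$ as the cell diameters tend to zero. In this setting, results about $J_N$ describe the limit of the method of [1].

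Our first converse needs no assumptions.

**Proposition 2 (General Systems).** *For every system and safe set, $J_N\le r_N+\sqrt{2r_N}$.*

*Proof.* For integers $L\ge0$ and $W\ge1$, define $B_{L,W}(x)=\frac1W\sum_{t=L}^{L+W-1}F_x(t)$. This function equals $1$ on $X_{\rm u}$. By the Markov property, for $x\in X_{\rm s}$,
$$PB_{L,W}(x)-B_{L,W}(x)=\frac{F_x(L+W)-F_x(L)}{W}.\tag{5}$$
Let $(\eta,\beta)$ attain $r_N$. Taking $L=0$ gives $J_N\le\eta+\beta(W-1)/2+N/W$. Choose $W=\lceil\sqrt{2N/\beta}\,\rceil$, or let $W\to\infty$ if $\beta=0$. Then $J_N\le\eta+\sqrt{2\beta N}$. $\square$

## 4 Converse Theorem for Stable Systems

### 4.1 System Classes and Main Result

In this section, $f(x,v)=g(x)+Gv$, where $G\in\mathbb R^{n\times\nu}$ has any rank.

**Assumption 1.** The noise has density $e^{-U}$, where $U:\mathbb R^\nu\to\mathbb R$ and $|v|^2/2-U(v)$ is convex. Moreover, there is $\kappa\ge1$ such that
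$$\mathbb E\,e^{\lambda(\phi(v)-\mathbb E\phi(v))}\le e^{\kappa\lambda^2/2}$$
for all real $\lambda$ and all $1$-Lipschitz $\phi$.

Standard Gaussian noise satisfies this with $\kappa=1$. The sum of a standard Gaussian and an independent vector supported in a set of diameter $D$ satisfies it with $\kappa=1+D^2/4$. Here $|v|^2/2-U$ is the logarithm of a Laplace transform, and concentration follows from the Gaussian case and Hoeffding's lemma. Asymmetric and multimodal noise is thus allowed.

Let $\varphi_k(x)$ be the state at time $k$ from $x$ under a given noise sequence. For $\Gamma\ge1$ and $\gamma\in[0,1]$, the system has *gain $(\Gamma,\gamma)$* if, for all $x$, $z$, $k\ge1$ and all noise sequences,
$$\varphi_k(x+Gz)-\varphi_k(x)=Gz'\quad\text{for some }z'\text{ with }|z'|\le\Gamma e^{-\gamma k}|z|.\tag{6}$$
We consider three classes.

- **(A) Contracting:** the system has gain $(\Gamma,\gamma)$ with $\gamma>0$.
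- **(B) Incrementally stable:** the system has gain $(\Gamma,0)$. Put $\Lambda=\Gamma^2$.
- **(C) Affine:** $g(x)=Ax+b$, where $A$ has spectral radius at most $1$. Put $\Lambda=n^2$.

Class (C) allows Jordan blocks on the unit circle, such as chains of integrators.

Condition (6) can be obtained from a condition on the safe set alone. Let $G$ be invertible, and let $g$ be $e^{-\gamma}$-Lipschitz on $X_{\rm s}$ in a norm $|Sx|$. By Kirszbraun's theorem, it extends to $\mathbb R^n$ with the same constant. The extension changes neither $F$ nor (3), and it satisfies (6) with $\Gamma$ equal to the condition number of $SG$.

**Theorem 1 (Converse Theorem).** *Let Assumption 1 hold. Let $0<\beta\le\eta\le1$, suppose that $F(t)\le\eta+\beta t$ for all $t$, and put $\ell=\log(e/\eta)$. Then there is a PWC-SBF with at most $\lceil1/\beta\rceil+1$ pieces and parameters*
$$\eta'=2\eta+\frac{C\beta}{\gamma}\log\frac{2\kappa\Gamma\ell}{\gamma},\quad\beta'=C\beta\qquad\text{in class (A)},$$
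$$\eta'=2\eta+C\kappa\Lambda\ell\beta,\quad\beta'=C\kappa\Lambda\ell\beta\qquad\text{in classes (B) and (C)}.$$

By (2), we may take $\eta=r_N$ and $\beta=r_N/N$.

**Corollary 1.** *Let Assumption 1 hold, let $r_N>0$, and put $\ell=\log(e/r_N)$. Then*
$$J_N\le Cr_N\Big(1+\frac{\log(2\kappa\Gamma\ell/\gamma)}{\gamma N}\Big)\ \text{ in class (A)},\qquad J_N\le C\kappa\Lambda\,r_N\ell\ \text{ in classes (B) and (C)}.$$

We prove Theorem 1 in the next two subsections.

### 4.2 Influence of One Noise Sample

Define $\Psi(p)=\sqrt{2\log(1/p)}$ for $p\in[0,1]$, with $\Psi(0)=\infty$. Set
$$a_k=\Gamma e^{-\gamma k}\ \text{ in (A)},\qquad a_k=\Gamma/\sqrt k\ \text{ in (B)},\qquad a_k=4n/\sqrt k\ \text{ in (C)}.$$
In this subsection Assumption 1 holds, $k\ge1$ in classes (A) and (B), and $k\ge16n^2$ in class (C).

**Lemma 2.** *Let $h=P^k\phi$, where $\phi:\mathbb R^n\to[0,1]$ is Borel. For all $x$ and $z$,*
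$$\Psi(h(x+Gz))\ge\Psi(h(x))-a_k|z|.$$

*Proof.* Assume $z\neq0$ and put $a=a_k|z|$.

*Step 1: replacing the displacement by a noise shift.* We find $u_0,\dots,u_{k-1}$ such that
$$\varphi_k(x+Gz;\,v)=\varphi_k(x;\,v+u).\tag{7}$$
Each $u_j$ will be a Borel function of $v_0,\dots,v_{j-1}$. The norms $|u_j|$ will have deterministic bounds whose squares sum to at most $a^2$. In (6) we always take the $z'$ of least norm. It does not depend on $v_{k-1}$, because the noise is additive.

In class (A), let $u_{k-1}$ be the vector $z'$ in (6), and let the other shifts vanish.

In class (B), put $\xi_j=\varphi_j(x+\frac jkGz)$ and define $u_j$ by
$$Gu_j=\varphi_{j+1}\big(x+\tfrac{j+1}kGz\big)-\varphi_{j+1}\big(x+\tfrac jkGz\big).$$
Then $|u_j|\le\Gamma|z|/k$ and $\xi_{j+1}=g(\xi_j)+G(v_j+u_j)$. Since $\xi_0=x$ and $\xi_k=\varphi_k(x+Gz)$, identity (7) holds.

In class (C), we use the following result [17, 18]: for each $d\ge1$ there is a polynomial $\pi$ of degree at most $d$ with $\pi(0)=1$, $\pi(1)=0$, and $|\pi|\le e^{2/d}$ on the closed unit disc.

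Take $d=\lfloor k/n\rfloor\ge k/(2n)$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity, and set
$$\chi(\zeta)=\zeta^{k-nd}\prod_{i=1}^n\zeta^d\pi(\lambda_i/\zeta)=\zeta^k-\sum_{j<k}c_j\zeta^j.$$
The $i$th factor is a monic polynomial that vanishes at $\lambda_i$. Hence $\chi(A)=0$ by the Cayley–Hamilton theorem. On the unit circle, $|\chi|\le e^{2n/d}$. Parseval's identity gives
$$\sum_j|c_j|^2\le e^{4n/d}-1\le e^{8n^2/k}-1\le16n^2/k.$$
Since $A$ is real, $A^k=\sum_j(\operatorname{Re}c_j)A^j$. The shifts $u_{k-1-j}=(\operatorname{Re}c_j)z$ therefore satisfy (7).

*Step 2: the cost of the shift.* Let $\alpha>1$. Write $w-u=(1-\frac1\alpha)w+\frac1\alpha(w-\alpha u)$. Convexity of $|\cdot|^2/2-U$ gives
$$-\alpha U(w-u)+(\alpha-1)U(w)\le-U(w-\alpha u)+\tfrac12\alpha(\alpha-1)|u|^2.$$
Thus the likelihood ratio of a single shift by $u$ has $\alpha$th moment at most $e^{\alpha(\alpha-1)|u|^2/2}$.

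The map $v\mapsto v+u$ is triangular and invertible. Given the earlier shifted samples, $v_j+u_j$ therefore has density $e^{-U(\cdot-u_j)}$. Integrating one coordinate at a time, the likelihood ratio of $v+u$ with respect to $v$ has $\alpha$th moment at most $e^{\alpha(\alpha-1)a^2/2}$. By (7) and Hölder's inequality,
$$h(x+Gz)\le h(x)^{1-1/\alpha}\,e^{(\alpha-1)a^2/2}.$$
Let $y=\Psi(h(x))$. If $a<y<\infty$, the choice $\alpha=y/a$ makes the right side $e^{-(y-a)^2/2}$. If $y=\infty$, the right side is zero. If $y\le a$, the claim is trivial. $\square$

We need this estimate as a bound on relative fluctuations.

**Lemma 3.** *There is a universal $C_1\ge1$ with the following property. Let $h$ be as in Lemma 2, let $0<p\le1$, and suppose that $\ell\ge\log(e/p)$ and $\kappa a_k^2\ell\le1$. Then, under $\Pr^x$ for any $x$,*
$$\|h(x_1)-Ph(x)\|_4\le C_1\max(Ph(x),p)\,a_k\sqrt{\kappa\ell}.$$

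*Proof.* Let $Y=\Psi(h(g(x)+Gv_0))$. By Lemma 2, $Y$ is either identically infinite or an $a_k$-Lipschitz function of $v_0$. The first case is trivial. In the second, put $a=a_k\sqrt\kappa$ and $\zeta=(Y-\mathbb EY)/a$. Assumption 1 gives $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2/2}$ for all real $\lambda$. In particular, $\operatorname{Var}Y\le a^2$.

Put $\psi(y)=e^{-y^2/2}$, $\mu=\max(Ph(x),p)$ and $y_0=\Psi(\mu)\le\sqrt{2\ell}$. By Jensen's inequality,
$$\mu\ge\mathbb E\psi(Y)\ge e^{-((\mathbb EY)^2+a^2)/2}.$$
Hence $\mathbb EY\ge y_0-a$.

For $w\ge0$ and $y\ge\max(0,y_0-w)$, we have
$$|\psi'(y)|=y\psi(y)\le(1+y_0)\,\mu\,e^{y_0w}.$$
For $y\le y_0$, this follows from $\psi(y)\le\mu e^{y_0(y_0-y)}$. For $y>y_0$, it follows from $\psi(y)\le\mu e^{-(y-y_0)^2/2}$.

Apply this with $w=a(1+|\zeta|)$, and note that $y_0a\le\sqrt2$. The mean value theorem gives
$$|\psi(Y)-\psi(\mathbb EY)|\le3\mu a\sqrt\ell\;|\zeta|\,e^{\sqrt2(1+|\zeta|)}.$$
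The $L^4$ norm of $|\zeta|e^{\sqrt2(1+|\zeta|)}$ is bounded by a universal constant. Finally, $\psi(Y)=h(x_1)$, and centering it at its mean instead of at $\psi(\mathbb EY)$ at most doubles the norm. $\square$

### 4.3 Construction of the Barrier

*Proof of Theorem 1.*

*Step 1: time scales.* Put $c_*=320C_1^2\kappa\ell$. Choose integers $M\ge2$ and $s_*\ge1$ such that
$$c_*a_k^2\le1/s\qquad\text{whenever }s\ge s_*\text{ and }k\ge(M-1)s.\tag{8}$$
In classes (B) and (C), take $s_*=1$ and $M=1+\lceil16c_*\Lambda\rceil$. This also ensures $k\ge16n^2$ in class (C). In class (A), take $M=2$ and $s_*=\lceil\gamma^{-1}\log(c_*\Gamma^2/\gamma)\rceil$, so that $c_*a_k^2\le\gamma e^{-\gamma s}\le1/s$.

For $j\ge0$, define
$$s_j=2^j\max\Big(s_*,\Big\lceil\frac{\eta}{\beta M}\Big\rceil\Big),\qquad T_j=Ms_j,\qquad p_j=3\beta T_j.$$
Then
$$\eta\le\beta T_0\le\eta+\beta Ms_*,\qquad F(T_{j+1})\le\eta+2\beta T_j\le p_j.\tag{9}$$
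Let $j^*$ be the least $j\ge0$ with $p_j\ge1$, and put $H=T_{j^*}$. Thus $1/H\le3\beta$, and $\eta\le p_j<1$ for $j<j^*$.

*Step 2: window probabilities.* The windows $I_{-1}=\{0,\dots,T_0\}$ and $I_j=\{T_j+1,\dots,T_{j+1}\}$, for $0\le j<j^*$, partition $\{0,\dots,H\}$. Define
$$h_{j,t}(x)=\Pr\nolimits^x\big[x_{i-t}\in X_{\rm u}\text{ for some }i\in I_j\text{ with }i\ge t\big].$$
This is the probability of visiting $X_{\rm u}$ in what remains of window $j$, when the clock shows $t$. It counts all visits, including those after an earlier failure. The definition and the Markov property give three facts.

1. $Ph_{j,t+1}\le h_{j,t}$ everywhere, with equality if $t\notin I_j$.
2. If $t\in I_j$, then $h_{j,t}=1$ on $X_{\rm u}$.
3. If $j\ge0$ and $t<s_j$, then $h_{j,t+1}=P^kh_{j,T_j}$ with $k=T_j-t-1\ge(M-1)s_j$.

*Step 3: one potential per window.* For $0\le j<j^*$, set
$$W_{j,t}=\begin{cases}p_j\Big[\big(2-\sqrt{t/s_j}\big)\big(h_{j,t}/p_j-1\big)_+^4+2(t/s_j)^{3/2}\Big],&t<s_j,\\[3pt] h_{j,t},&t\ge s_j.\end{cases}\tag{10}$$
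For $t\ge s_j$, fact 1 gives $PW_{j,t+1}\le W_{j,t}$. We claim that, for $t<s_j$,
$$PW_{j,t+1}-W_{j,t}\le\frac{4p_j}{s_j}\sqrt{\frac{t+1}{s_j}}.\tag{11}$$

Since $y^4+2\ge1+y$ for $y\ge0$, the first expression in (10), evaluated at $t=s_j$, is at least $h_{j,s_j}$. We may therefore use that expression at both times $t$ and $t+1$.

Fix $x$ and write $s=s_j$, $u=\sqrt{(t+1)/s}$, $\epsilon=1/(320s)$, and
$$y=\Big(\frac{h_{j,t}(x)}{p_j}-1\Big)_+,\qquad\Delta=\frac{h_{j,t+1}(x_1)-h_{j,t}(x)}{p_j}.$$
By fact 1, $\mathbb E\Delta=0$. By fact 3, Lemma 3 and (8), $\|\Delta\|_4^2\le\epsilon(1+y)^2$.

The next value of $y$ is at most $|y+\Delta|$. Using $4y|\Delta|^3\le2y^2\Delta^2+2\Delta^4$, we obtain
$$\begin{aligned}\mathbb E(y+\Delta)^4&\le y^4+8y^2\,\mathbb E\Delta^2+3\,\mathbb E\Delta^4\\&\le y^4+16\epsilon(y^2+y^4)+24\epsilon^2(1+y^4)\\&\le y^4+40\epsilon y^4+16\epsilon y^2+24\epsilon^2.\end{aligned}$$
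From $t$ to $t+1$, the weight $2-\sqrt{t/s}\in[1,2]$ falls by at least $1/(2su)$. The term $2(t/s)^{3/2}$ rises by at most $3u/s$. Since $1/s\le u\le1$,
$$\begin{aligned}\frac{PW_{j,t+1}(x)-W_{j,t}(x)}{p_j}&\le-\frac{y^4}{2su}+80\epsilon y^4+32\epsilon y^2+48\epsilon^2+\frac{3u}s\\&\le\frac1s\Big(-\frac{y^4}{4u}+\frac{y^2}{10}+\frac u{100}+3u\Big)\le\frac{4u}s.\end{aligned}$$
The last step uses $-y^4/(4u)+y^2/10\le u/100$. This proves (11).

*Step 4: summing the windows.* For $0\le t\le H$, let
$$V_t=\frac tH+h_{-1,t}+\sum_{0\le j<j^*}W_{j,t}.$$
All terms are nonnegative, and $V_H\ge1$. Each $t$ lies in some window $I_j$, and $t\ge s_j$ if $j\ge0$. Fact 2 then gives $V_t\ge1$ on $X_{\rm u}$.

We have $p_j/s_j=3M\beta$ for every $j$. Over the indices with $s_j\ge t+1$, the square roots in (11) sum to at most $\sum_{i\ge0}2^{-i/2}<3.5$. Thus the number of windows does not enter the drift:
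$$PV_{t+1}-V_t\le3\beta+42M\beta\le44M\beta\qquad(t<H).$$
For $x\in X_0$, (9) gives $h_{j,0}(x)\le F(T_{j+1})\le p_j$, so every $W_{j,0}(x)$ vanishes. Therefore
$$V_0(x)=F_x(T_0)\le2\eta+Ms_*\beta.$$

*Step 5: removing the clock.* Define
$$B=\min(1,V_0,V_1,\dots,V_H).$$
Then $B=1$ on $X_{\rm u}$ and $B\le V_0$. Where $B(x)=1$, we have $PB(x)\le B(x)$. Elsewhere $B(x)=V_t(x)$ for some $t<H$, and
$$PB(x)\le PV_{t+1}(x)\le B(x)+44M\beta.$$
So $B$ is a $(2\eta+Ms_*\beta,\ 44M\beta)$-SBF.

Finally, $\min(1,\beta\lceil B/\beta\rceil)$ lies between $B$ and $B+\beta$ and takes at most $\lceil1/\beta\rceil+1$ values. It is an SBF whose two parameters are larger by at most $\beta$. Substituting $M$ and $s_*$ completes the proof. $\square$

The pieces of this barrier are Borel level sets and need not be boxes. Proposition 1 transfers the guarantee to any partition with small $\omega$. We make no claim about the size of such a partition.

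### 4.4 Comparison with the True Failure Probability

For contracting systems over long horizons, the affine form of the certificate also costs little.

**Theorem 2 (Near-Exactness).** *Consider class (A) under Assumption 1, with $G$ invertible and $D=\sup_{x,x'\in X_{\rm s}}|G^{-1}(x-x')|$ finite. Suppose that $R=F(N)\in(0,1)$. Let $m\ge6$ and $L\ge1$ be integers with*
$$N\ge m^2L,\qquad\Gamma e^{-\gamma L}D\sqrt{2\log(mN/R)}\le1/m.$$
*Then*
$$R\le J_N\le\Big(1+\frac{10}m\Big)\frac R{1-R}.$$

*Proof.* The lower bound is Lemma 1. For the upper bound, put $W=mL$, $\delta=R/(mN)$, and
$$h(x)=\Pr\nolimits^x[x_k\in X_{\rm u}\text{ for some }L<k\le L+W].$$
Let $\overline h$ and $\underline h$ be the supremum and infimum of $h$ on $X_{\rm s}$. By (5), the barrier $B_{L,W}$ gives
$$J_N\le F(L+W)+N\overline h/W.$$

For $x,x'\in X_{\rm s}$ and $\mu=\max(h(x),\delta)$, Lemma 2 gives $\Psi(h(x'))\ge\Psi(\mu)-a_LD$. Hence $h(x')\le\mu e^{a_LD\Psi(\mu)}\le e^{1/m}\mu$. It follows that $\overline h\le e^{1/m}(\underline h+\delta)$.

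The horizon contains $q=\lfloor N/(L+W)\rfloor$ consecutive blocks of length $L+W$. From $X_0$, each block is reached safely with probability at least $1-R$. Given this, failure occurs within the block with probability at least $\underline h$. Treating the first block separately gives
$$R\ge F(L+W)+(q-1)(1-R)\underline h.$$
Also $q-1\ge(1-3/m)N/W$ and $N\delta/W\le R/m$. Combining these bounds,
$$J_N\le e^{1/m}\Big(\frac1{1-3/m}+\frac1m\Big)\frac R{1-R}\le\Big(1+\frac{10}m\Big)\frac R{1-R}.\qquad\square$$

The required $L$ is logarithmic in the diameter of the safe set and doubly logarithmic in $1/R$.

## 5 Worst-Case Systems

We now show that the rates in Table 1 are attained. The horizon $N$ is fixed, and $X_0=\{x_0\}$.

It suffices to give examples with unbounded safe sets. Given one with affine risk $r>0$, intersect $X_{\rm s}$ with a ball that the process leaves by time $N/r$ with probability at most $r$. This raises $F(t)$ by at most $r+rt/N$, so the new affine risk lies in $[r,3r]$. It does not decrease $J_N$, since an SBF for the smaller safe set, truncated at $1$, is an SBF for the larger one.

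### 5.1 Stable Systems with One Obstacle

**Theorem 3 (Sharpness).** *With standard Gaussian noise, each of the following holds along a sequence of instances with bounded safe sets and $0<r_N\to0$.*

- *Class (A), with $\Gamma=1$ and any $\gamma\in(0,1]$: $\ J_N\ge c\,r_N\log\log(1/r_N)/(\gamma N)$.*
- *Class (B), with any $\Gamma\ge1$: $\ J_N\ge c\,\Gamma^2r_N\log(1/r_N)$.*
- *Class (C), with any $n\ge2$: $\ J_N\ge c\,n^2r_N\log(1/r_N)$.*

The examples share one calculation. Let $\overline\Phi$ be the standard Gaussian tail function.

**Lemma 4.** *Let the $v_k$ be scalar standard Gaussians. Let $T\ge N$, $z>0$ and $\sum_{k<T}q_k^2=1$. Put $S_t=\sum_{k<t}q_kv_k$ and $Q_t=\sum_{k<t}q_k^2$. Suppose that $\tau=T$ if $S_T\ge z$, and that $\tau=\infty$ otherwise. If*
$$z^2Q_t\ge\tfrac1{32}\min(t/N,z^2)\ \text{ for }t<T,\qquad T\le e^{z^2/256},\tag{12}$$
*then $r_N=\overline\Phi(z)N/T$ and $J_N\ge c\,(T/N)\,r_N$.*

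*Proof.* Put $p=\overline\Phi(z)$. Since $F(t)=p\,\mathbf 1[t\ge T]$, we have $r_N=pN/T$.

Let $Z_t=\Pr[S_T\ge z\mid v_0,\dots,v_{t-1}]$. Let $\sigma$ be the first $t<T$ with $Z_t\le p/2$, or $T$ if there is none. Then
$$\Pr[\tau\le\sigma]=p-\mathbb E[Z_\sigma;\,\sigma<T]\ge p/2.$$
Since $\overline\Phi(z+1/z)\le p/e$, the event $Z_t>p/2$ implies
$$S_t\ge z-(z+1/z)\sqrt{1-Q_t}\ge zQ_t/2-1/z.$$
Markov's inequality for $e^{zS_t/2}$ therefore gives $\Pr[\sigma>t]\le e^{1/2-z^2Q_t/8}$. By (12),
$$\mathbb E\sigma\le e^{1/2}\sum_{t<T}\big(e^{-t/(256N)}+e^{-z^2/256}\big)\le CN.$$
Now (4) gives $J_N\ge cp$. $\square$

*Proof of Theorem 3.* Each system below has a noise-free, strictly monotone coordinate $\theta$. It also has a linear output $y$ with $y_T=\varsigma S_T$ for some $\varsigma>0$. The unsafe set is the convex obstacle $\{\theta\in I,\ y\ge\varsigma z\}$. Here $I$ is a closed interval that has $\theta_T$ in its interior and contains no other $\theta_k$.

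In every case $z\to\infty$ and $T=O(z^2)$. So the second condition in (12) eventually holds, and $\log(1/r_N)\sim z^2/2$.

*Class (A).* Take $\theta_{k+1}=e^{-\gamma}\theta_k$ and $y_{k+1}=e^{-\gamma}y_k+v_k$, started at $(1,0)$. Then
$$Q_t=\frac{e^{2\gamma t}-1}{e^{2\gamma T}-1}\ge2\gamma t\,e^{-2\gamma T}.$$
Let $T\to\infty$ with $z^2=e^{2\gamma T}/(2\gamma N)$. Condition (12) holds, and $T\sim\log\log(1/r_N)/(2\gamma)$.

*Class (B).* Let $z$ be an integer, $s=Nz^2$ and $T=\lceil\Gamma^2\rceil s$. Starting at the origin, take
$$\theta_{k+1}=\theta_k+1,\qquad y_{k+1}=\big[1+(\Gamma-1)(1-2|\theta_k-s|)_+\big]y_k+v_k.$$
Along any trajectory, the bracket differs from $1$ at most once, so the system has gain $(\Gamma,0)$. From the origin,
$$y_T=\Gamma\sum_{k<s}v_k+\sum_{s\le k<T}v_k.$$
Its variance is at most $2\Gamma^2s$, so $Q_t\ge\min(t,s)/(2s)$. Condition (12) holds, and $T/N\ge\Gamma^2z^2$.

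*Class (C).* Let $d=n-1$. Combine the clock $\theta_{k+1}=\theta_k+1$ with the integrator chain $\xi_{k+1}=A_d\xi_k+e_dv_k$, both started at zero. Here $A_d$ is the upper triangular $d\times d$ Jordan block with eigenvalue $1$. The entries of $A_d^je_d$ are $\binom ji$ for $0\le i<d$. By choosing the output $y=w^\top\xi$, we can thus make the coefficient of $v_k$ in $y_T$ any polynomial in $k$ of degree less than $d$.

With $\mathcal L_i$ the Legendre polynomials, put
$$\Pi(u)=d^{-2}\sum_{i<d}(2i+1)\,\mathcal L_i(1-2u).$$
Then $\Pi(0)=1$, $|\Pi|\le1$ on $[0,1]$, and $\int_0^1\Pi^2=d^{-2}$. Markov's inequality for polynomials gives $|\Pi'|\le2d^2$ on $[0,1]$. Hence $\Pi\ge1/2$ on $[0,1/(4d^2)]$.

Let $z$ be an integer, $s=Nz^2$ and $T=4d^2s$, and take $q_k$ proportional to $\Pi(k/T)$. For large $z$, convergence of Riemann sums gives $\sum_{k<T}\Pi(k/T)^2\le2T/d^2=8s$. So $Q_t\ge\min(t,s)/(32s)$. Condition (12) holds, and $T/N=4d^2z^2\ge n^2z^2$.

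Lemma 4 gives all three claims. $\square$

The two logarithms also occur with invertible $G$. In class (A), and in class (B) with $\Gamma=1$, add independent Gaussian noise of small variance to $\theta$. The system stays in its class. As that variance tends to zero, the probability that $\theta$ lies in $I$ at time $T$, and at no other time up to $T/\overline\Phi(z)$, tends to one. The estimates of Lemma 4 therefore persist up to constant factors.

### 5.2 Unstable Dynamics and Discrete Noise

**Theorem 4 (Square-Root Loss).**

1. *Let $x_{k+1}=Ax_k+b+Gv_k$ have standard Gaussian noise, with $(A,G)$ controllable and $A$ of spectral radius greater than $1$. For every $x_0$ and $N$, there are bounded safe sets with $0<r_N\to0$ and*
$$J_N\ge c'\sqrt{r_N/\log(1/r_N)},$$
*where $c'>0$ depends only on the system, $x_0$ and $N$.*
2. *Let $x_{k+1}=x_k/2+v_k$, with $v_k$ uniform on $\{0,1\}$ and $x_0=1$. For every $N$, there are bounded safe sets with $0<r_N\to0$ and $J_N\ge\sqrt{r_N}/3$.*

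*Proof.* *Part 1.* Constants here may depend on the system, $x_0$ and $N$. Choose $w\ne0$ with $w^*A=\lambda w^*$ and $\rho=|\lambda|>1$, taking $w$ real if $\lambda$ is real. Controllability gives $w^*G\ne0$.

The output $y=w^*x+w^*b/(\lambda-1)$ satisfies $y_{k+1}=\lambda y_k+w^*Gv_k$. Put
$$Z_k=\lambda^{-k}y_k=y_0+\sum_{i<k}\lambda^{-i-1}w^*Gv_i.$$
For $k\ge2$, this is a nondegenerate Gaussian in $\mathbb R$ if $\lambda$ is real, and in $\mathbb C\cong\mathbb R^2$ otherwise. Its covariance is bounded above and below uniformly in $k$. Hence the density of $|Z_k|$ at $u$ is at most $Ce^{-u}$, and it is at least $c$ on $[1,2]$.

For small $\delta>0$, set $s=\lceil2\log_\rho(1/\delta)\rceil$, $T=\lceil s/\delta\rceil$, and
$$X_{\rm u}=\{x:\ \rho^T\le|y|\le(1+\delta)\rho^T\}.$$
Then $x_0$ is safe. For $k\ge2$,
$$\Pr[x_k\in X_{\rm u}]\le C\delta\,\rho^{T-k}e^{-\rho^{T-k}}\le C\delta\,\rho^{-|T-k|}.$$
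The final bound also holds for $k=1$, by the second moment of $Z_1$ and $\rho^{-(T-1)}\le\delta$. Summing over $k$ gives, for $t\ge1$,
$$F(t)\le C\delta\min(1,\rho^{t-T})\le C\delta t/T.$$
Also $F(T)\ge c\delta$. Therefore $r_N\asymp\delta/T\asymp\delta^2/s$.

Let $\sigma=T$ if $|Z_s|\in[1-\delta,1+2\delta]$, and $\sigma=s$ otherwise. Then $\mathbb E\sigma\le s+C\delta T\le Cs$. Since $\mathbb E|Z_T-Z_s|^2\le C\rho^{-2s}\le C\delta^4$,
$$\Pr[\tau\le\sigma]\ge\Pr\big[1\le|Z_T|\le1+\delta\big]-\Pr\big[|Z_T-Z_s|>\delta\big]\ge c\delta-C\delta^2.$$
By (4), $J_N\ge c\delta/s$ for small $\delta$. As $s\asymp\log(1/r_N)$, the claim follows.

*Part 2.* The integer $2^kx_k=1+\sum_{i<k}2^{i+1}v_i$ is odd. So $x_k$ determines both $k$ and the noise history.

Let $p=2^{-s}$ and $T=N2^s$ for an integer $s\ge1$. Obtain $X_{\rm s}$ from $[0,2]$ by removing the states reached at time $T$ with $v_0=\dots=v_{s-1}=1$. Then $F(t)=p\,\mathbf 1[t\ge T]$, so $r_N=p^2$.

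Stop as soon as one of the first $s$ noise samples is zero, and otherwise stop at $T$. This stopping time has $\Pr[\tau\le\sigma]=p$ and $\mathbb E\sigma\le2+N\le3N$. By (4), $J_N\ge p/3$. $\square$

Corollary 1 and Theorem 4 give an exact criterion for controllable affine systems.

**Corollary 2 (Dichotomy).** *Fix $N$ and an affine system with standard Gaussian noise and controllable $(A,G)$. A bound $J_N\le C'r_N\log(e/r_N)$ holds for all safe and initial sets with $r_N>0$, with $C'$ independent of those sets, if and only if $A$ has spectral radius at most $1$.*

## 6 Conclusion

We determined the worst-case loss of the optimal time-invariant SBF relative to the best valid affine bound on the failure probability. Under Assumption 1 and for every Borel safe set, the loss is at most doubly logarithmic for contracting systems. It is at most logarithmic for incrementally stable systems and for affine systems of spectral radius at most one. These rates are attained. Unstable dynamics or discrete noise can force a square-root loss, and no system is worse.

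Under the conditions stated after Proposition 1, the results describe the limit of PWC-SBF synthesis. If a computed bound for a stable system exceeds the bound of Corollary 1, a sufficiently fine partition improves it. For an unstable system, a polynomial gap can survive every refinement.

We have not optimized the universal constants. It remains open which bounded or state-dependent noises admit a logarithmic converse.
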